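# Can more test assets hide misspecification? Monotonicity of regularized Hansen–Jagannathan distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding test assets never lowers the Hansen–Jagannathan (HJ) distance of a model. This paper asks whether the same is true after regularization. We show that a regularized measure has this property if and only if it is a nondecreasing function of the ridge distances at all penalties. For every spectral regularization, we determine the largest possible fall and show that one added asset is enough to approach it. For Tikhonov regularization, the fall is $(\sqrt2-1)/2$ times the squared HJ distance, whatever the penalty. With more assets than dates, one redundant portfolio can set the sample Tikhonov distance of any model to zero.

Monotonicity has a statistical cost. The usual $\sqrt T$ expansion of the estimated distance is compatible with a worst-case fall of $\varepsilon_T$ if and only if $\sqrt T\varepsilon_T\to\infty$. A capped ridge regularization attains this frontier.

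**Keywords:** Hansen–Jagannathan distance, test assets, ridge, Tikhonov, operator monotone functions

**JEL Codes:** C12, C13, G12

## 1 Introduction

The distance of Hansen and Jagannathan (1997) is the largest pricing error per unit of risk that a stochastic discount factor (SDF) makes on a portfolio of test assets. A larger set of assets offers more portfolios, so it can only make a model look worse. This property supports the common advice to test models on broad cross-sections (Lewellen, Nagel, and Shanken (2010)).

A broad cross-section also calls for regularization. Carrasco and Nokho (2026) propose ridge and Tikhonov versions of the distance, treat them as close substitutes, and apply the second to 647 portfolios observed over 407 months. We ask whether regularization preserves the reason for using many assets. Can a model look better because it has been asked to price more assets, and by how much?

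We make three contributions. First, we characterize the regularized measures that never fall when assets are added. They need not be quadratic in the pricing errors, but all are nondecreasing functions of the ridge distances. This also tells us when all such measures agree on the ranking of two models.

Second, we compute the worst-case fall of an arbitrary spectral regularization. It equals twice the uniform distance from its filter to the mixtures of ridge filters, allowing for an additive constant. The fall is about 21% of the squared HJ distance for Tikhonov and 100% for a principal-components cut-off. For Tikhonov, we also find the lowest distance that can be reached from any given set of assets.

Third, we show that some failure of monotonicity is necessary for the standard asymptotic theory, and we find how small it can be. A simple modification of ridge has the same first-order asymptotics as Tikhonov, and its worst-case fall can vanish at any rate slower than $T^{-1/2}$.

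Our work relates to two literatures. In finance, Kan and Robotti (2008, 2009) develop model comparison with the HJ distance. Kozak, Nagel, and Santosh (2020) and Korsaye, Quaini, and Trojani (2025) give economic grounds for penalization. Chernov, Kelly, Malamud, and Schwab (2025) and Zhao and Zhuang (2026) study ridge tests of pricing restrictions. The closest concern to ours is that of Kandel and Stambaugh (1995), who show that repackaging the assets can produce almost any OLS cross-sectional fit. We keep the original assets and only add to them.

In matrix analysis, Löwner (1934) characterized the functions that preserve the order of symmetric matrices; see Simon (2019). After a change of variables, his theorem identifies the exactly monotone filters, and we claim no novelty for that special case. Donoghue (1967) and Ameur (2003) prove related results on the interpolation of Hilbert spaces, and Proposition 1 is an asset pricing counterpart of Ameur's theorem. We borrow the use of separation and nonnegative polynomials from Sparr (1980) and Ameur (2003). Rank-one perturbations play a similar role in Heinävaara (2019). Inequalities of Kantorovich type, such as those of Furuta (1998), bound the failure of monotonicity for particular functions. Proposition 2 gives the exact constant for every bounded filter. We are not aware of an earlier statement of that result, or of the statistical trade-off in Proposition 8.

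Section 2 sets out the framework. Section 3 studies the effect of adding assets, Section 4 turns to model comparison, and Section 5 treats inference. Section 6 concludes. Proofs are in the supplementary appendix.

## 2 Regularized distances when the test assets vary

### 2.1 Pricing errors and filters

Let $r$ be a vector of $N$ excess returns with covariance matrix $V$. Let $y$ be a candidate SDF with mean one, and let $\alpha=E[ry]$. We call $P=(\alpha,V)$ a *menu*. Any vector and any positive semidefinite matrix of the same size form a menu, and they may be population or sample moments.

A menu $Q$ *extends* $P$ if deleting assets from $Q$ gives $P$. Every one-asset extension can be produced by a portfolio of the old assets plus independent noise and a constant.

A menu is *regular* if $\alpha$ lies in the range of $V$. Its squared HJ distance, in the version of Kan and Robotti (2008), is then $\delta^2(P)=\alpha'V^\dagger\alpha$, where $V^\dagger$ is the Moore–Penrose inverse.

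The *ridge path* of any menu is

$$D_P(t)=\alpha'(V+tI)^{-1}\alpha=\max_w\{2w'\alpha-w'Vw-t\|w\|^2\},\qquad t>0. \tag{1}$$

The second expression shows that $D_P\le D_Q$ whenever $Q$ extends $P$. For a regular menu, we set $D_P(0)=\lim_{t\downarrow0}D_P(t)=\delta^2(P)$.

A *filter* is a bounded function $h:[0,\infty)\to\mathbb R$ with $h(0)=0$. Let $(\lambda_j,\phi_j)$ be the eigenvalues and orthonormal eigenvectors of $V$. The filtered distance of a regular menu is

$$\delta_h^2(P)=\sum_{\lambda_j>0}h(\lambda_j)\frac{(\phi_j'\alpha)^2}{\lambda_j}. \tag{2}$$

Ridge has filter $x/(x+t)$. Tikhonov has filter $x^2/(x^2+s^2)$ and gives the distance

$$\delta_K^2=\alpha'V(V^2+s^2I)^{-1}\alpha,$$

which is defined for every menu. The distances of Carrasco and Nokho correspond to $t=N\gamma$ and $s=N\sqrt\gamma$. A penalty that grows with $N$ lowers a distance mechanically. We therefore hold $t$ and $s$ fixed, and return to their normalization in Section 3.4.

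We state most results for a given SDF. An inequality that holds for every SDF also applies to an estimated model, by evaluating it at the parameter fitted on the larger menu.

### 2.2 An example and an outline of the approach

Consider one asset with variance 5 and pricing error 1. Its return is the market return, which has variance 4, plus independent noise. Now add the market as a second test asset, and suppose that the model prices it correctly. With $t=s=2$, we obtain the following values.

| Squared distance | One asset | Both assets |
|---|---|---|
| HJ | $1/5$ | $1$ |
| Ridge | $1/7$ | $3/13$ |
| Tikhonov | $5/29$ | $1/9$ |

The second asset makes it possible to hedge the first, and the squared HJ distance is multiplied by five. Yet the squared Tikhonov distance falls by more than a third.

The following lemma puts menus of different sizes in a common space.

**Lemma 1.** *A menu is regular if and only if it can be written as $P=(X'e,X'X)$ for some matrix $X$ and vector $e$. In that case, with $A=XX'$,*

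$$\delta_h^2(P)=e'h(A)e,\qquad \delta^2(P)\le\|e\|^2,$$

*and $e$ can be chosen so that the inequality is an equality.*

The columns of $X$ represent the demeaned returns, and $e$ represents the error in the SDF. Adding an asset appends a column $v$ to $X$ and replaces $A$ by $A+vv'$. The main step in our argument is a converse to the monotonicity of (1). Up to an arbitrarily small perturbation, any two ordered ridge paths come from a menu and an extension of it by two assets. The ordering of ridge paths is therefore the only restriction that adding assets imposes.

## 3 The effect of adding test assets

### 3.1 Measures that never fall

**Definition 1.** *A regularized measure is a real function $F$ on menus of all sizes such that:*

*(i) $F$ is continuous in $(\alpha,V)$ for each $N$;*

*(ii) $F(O\alpha,OVO')=F(\alpha,V)$ for every orthogonal matrix $O$;*

*(iii) $F$ is unchanged by adding a correctly priced asset that is uncorrelated with the others.*

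*It is monotone if $F(P)\le F(Q)$ whenever $Q$ extends $P$.*

The definition covers $\alpha'f(V)\alpha$ for every continuous $f$. It also covers nonlinear combinations of such distances, and penalties that depend continuously on $\|\alpha\|$.

**Proposition 1.** *A regularized measure $F$ is monotone if and only if, for all menus $P$ and $Q$,*

$$D_P(t)\le D_Q(t)\ \text{ for all }t>0\quad\Longrightarrow\quad F(P)\le F(Q).$$

By (1), the ridge path records the gain that a mean-variance investor obtains from the pricing errors at each level of quadratic trading costs. A monotone measure must regard an error as more serious if it is worth more at every cost level. This parallels the comparison of experiments in Blackwell (1953).

### 3.2 How much a filter can conceal

Let $\mathcal G$ be the set of functions

$$g(x)=c+\int_{[0,\infty)}\frac{x}{x+t}\,d\pi(t),$$

where $c\in\mathbb R$, $\pi$ is a finite nonnegative measure, and $0/0=0$. Apart from the constant, these are mixtures of ridge filters. The value $t=0$ corresponds to no regularization.

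**Proposition 2.** *Let $h$ and $k$ be filters and let $\varepsilon\ge0$. Consider the inequality*

$$\delta_h^2(P)\le\delta_k^2(Q)+\varepsilon\,\delta^2(Q) \tag{3}$$

*for regular menus $P$ and $Q$. The following statements are equivalent.*

1. *Inequality (3) holds whenever $D_P\le D_Q$.*
2. *It holds whenever $Q$ extends $P$.*
3. *It holds whenever $Q$ extends $P$ by one asset.*
4. *There is $g\in\mathcal G$ such that $h\le g\le k+\varepsilon$ on $[0,\infty)$.*

*If $h$ and $k$ are continuous, the asset in statement 3 may be restricted to portfolios of the old assets.*

Allowing two filters covers a penalty that is changed after assets are added. When $k=h$, we call the smallest admissible $\varepsilon$ the *concealment* of $h$ and denote it by $\Delta(h)$. Proposition 2 gives

$$\Delta(h)=\sup_{Q\text{ extends }P}\frac{\delta_h^2(P)-\delta_h^2(Q)}{\delta^2(Q)}=2\min_{g\in\mathcal G}\ \sup_{x\ge0}|h(x)-g(x)|, \tag{4}$$

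where the supremum is over regular $Q$ with $\delta(Q)>0$.

Thus a problem involving any number of assets reduces to the approximation of a function of one variable. For a continuous filter, the worst case is approached by adding one redundant portfolio, which changes no model's HJ distance. Moreover, $\mathcal G$ is invariant to rescaling $x$. The concealment of Tikhonov regularization therefore does not shrink as its penalty goes to zero.

### 3.3 Tikhonov and other common filters

**Proposition 3.** *If $0\le h\le1$ and $\Delta=\Delta(h)$, then for all $0<x_1<x_2$,*

$$\big(h(x_1)+\Delta\big)\big(1-h(x_2)+\Delta\big)\ \ge\ \frac{x_1}{x_2}\,h(x_2)\big(1-h(x_1)\big). \tag{5}$$

*For every $s>0$, the concealment takes the following values.*

| Regularization | $h(x)$ | $\Delta(h)$ |
|---|---|---|
| Ridge | $x/(x+s)$ | $0$ |
| Tikhonov | $x^2/(x^2+s^2)$ | $(\sqrt2-1)/2$ |
| Eigenvalue floor | $\min(x/s,1)$ | $1/3$ |
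| Principal-components cut-off | $\mathbf 1\{x>s\}$ | $1$ |

Inequality (5) says that a filter cannot separate small from large eigenvalues sharply without concealment. When $\Delta=0$, the odds $h/(1-h)$ can grow at most in proportion to $x$. Ridge attains this bound, so it is the most selective monotone filter.

For Tikhonov, a fall does not require a special asset. With $B=A+vv'$, we have $h(B)\succeq h(A)$ if and only if $B^2\succeq A^2$. Now $B^2-A^2=pv'+vp'$, where $p=Av+\|v\|^2v/2$. This matrix is indefinite unless $Av$ is proportional to $v$. Hence every new asset lowers the distance for some pricing errors, unless it is a principal component of the old assets or is uncorrelated with them.

The next result applies to a given menu. The constant $S$ limits how much mispricing the new assets may reveal.

**Proposition 4.** *Let $P$ be regular and let $S\ge\delta(P)$. Over regular extensions $Q$ of $P$ with $\delta(Q)\le S$,*

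$$\inf_Q\delta_K^2(Q)=\sup_{0<\xi<1}\frac{D_P\!\left(s\,\dfrac{1-\xi^2}{2\xi}\right)-\xi^2S^2}{1-\xi^2}. \tag{6}$$

*The infimum is the same over extensions by one asset.*

With $S=\delta(P)$, formula (6) gives the part of a reported Tikhonov distance that cannot be removed by uninformative assets. It requires only a one-dimensional search along the ridge path.

### 3.4 Normalization by the number of assets

Suppose that test assets are drawn independently, with fixed probabilities, from a finite universe with regular menu $U$. Let $P_N$ be the menu of the first $N$ draws, with every return divided by $\sqrt N$. Applying a fixed filter to $P_N$ reproduces the normalization of Carrasco and Nokho with a fixed $\gamma$.

**Proposition 5.** *For $N\le M$,*

$$E\,\delta_h^2(P_N)\le E\,\delta_h^2(P_M)+\Delta(h)\,\delta^2(U).$$

*If $h$ is continuous, no smaller constant is valid for all universes and all $N\le M$.*

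Under this normalization, the expected ridge distance is nondecreasing in the number of assets. The worst-case constant for Tikhonov remains $(\sqrt2-1)/2$.

## 4 Comparison of two asset pricing models

### 4.1 Rankings on which all monotone measures agree

Consider two linear models $a$ and $b$ on the same test assets. Some SDF coefficients may be fixed in advance. The pricing error of model $m$ is an injective affine function $\alpha_m(\theta)$ of its $K_m\ge0$ free parameters. Write $P_m(\theta)=(\alpha_m(\theta),V)$. We say that $F$ *weakly prefers* $a$ if $\inf_\theta F(P_a(\theta))\le\inf_\theta F(P_b(\theta))$.

**Proposition 6.** *The following statements are equivalent.*

1. *Every monotone regularized measure weakly prefers $a$.*
2. *Every convex combination of at most $K_a+1$ ridge distances weakly prefers $a$.*
3. *For every $\theta_b$, there is $\theta_a$ such that $D_{P_a(\theta_a)}\le D_{P_b(\theta_b)}$.*

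Single ridge distances are not enough when parameters are estimated. Take $V=\operatorname{diag}(1,2,3)$, $\alpha_a(\theta)=(1-\theta,0,\theta)'$ and $\alpha_b=(0,1/\sqrt2,0)'$. Both models have minimized ridge distance $1/(4+2t)$ at every $t$. However, the minimizer for $a$ varies with $t$, so the average of any two distinct ridge distances strictly prefers $b$.

A filter that is not monotone can contradict a unanimous ranking. By statement 1 of Proposition 2, its margin in favor of $b$ is at most $\Delta(h)$ times the squared HJ distance of the SDF fitted for $b$. This bound is sharp. Given a menu and an extension, place them in two uncorrelated blocks, and let $a$ misprice only the first block and $b$ only the second.

### 4.2 More assets than dates

Suppose that $N\ge T$ and that the sample of returns has a joint density. Almost surely, some portfolio then earns one at every date. The sample mean $\hat\mu$ therefore lies outside the range of the sample covariance matrix $\hat V$, and sample menus are not regular.

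**Proposition 7.** *Suppose that $\hat\mu$ is not in the range of $\hat V$. Let $y^*$ be any SDF with sample mean one. One can add a single portfolio of the existing assets so that, on the enlarged sample:*

1. *the Tikhonov distance of $y^*$ is zero for every penalty;*
2. *for every function $f\ge0$, $y^*$ minimizes $\hat\alpha'f(\hat V)\hat\alpha$ among all SDFs with sample mean one.*

The portfolio does not depend on the penalty, so retuning or normalizing by $N$ has no effect on the conclusion. Statement 2 also shows a limit of monotonicity. Ridge does not let the level of the distance fall, but it does not protect the ranking against a portfolio chosen after seeing the data.

## 5 Monotonicity and asymptotic inference

In this section, returns are divided by $\sqrt N$. We write $\Sigma$ for their covariance matrix and $\alpha$ for their pricing errors. The number of assets may depend on $T$.

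**Assumption 1.** *(i) $\operatorname{tr}\Sigma=O(1)$.*

*(ii) $\alpha=\Sigma^2\varphi$ with $\|\varphi\|=O(1)$.*

*(iii) The sample moments satisfy $\|\hat\Sigma-\Sigma\|+\|\hat\alpha-\alpha\|=O_p(T^{-1/2})$.*

Part (ii) is the source condition of Carrasco and Nokho. Bounds of the form (i) and (iii) follow from their moment and mixing conditions, so serial dependence is allowed.

Let $f_T\ge0$ be nonrandom Borel weighting functions whose filters $h_T(x)=xf_T(x)$ are at most one. Put $w=\Sigma\varphi$. We call the sequence *valid* if, whenever Assumption 1 holds,

$$\hat\alpha'f_T(\hat\Sigma)\hat\alpha=2w'\hat\alpha-w'\hat\Sigma w+o_p(T^{-1/2}). \tag{7}$$

The leading term is linear in the sample moments, equals $\delta^2$ at their population values, and does not depend on the regularization. It is the expansion that gives the normal limit of the estimated distance.

**Proposition 8.**

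1. *The sequence is valid if $\sup_xf_T(x)=o(\sqrt T)$ and, for every fixed $M$,*
$$\sup_{x\le M}x^3\big(1-h_T(x)\big)=o(T^{-1/2}).$$

2. *Every valid sequence satisfies $\sqrt T\,\Delta(h_T)\to\infty$. This remains true if (7) is required only for i.i.d. Gaussian returns with $\delta$ bounded away from zero.*

3. *Let $\varepsilon_T\in(0,1]$ satisfy $\sqrt T\varepsilon_T\to\infty$, and set $t_T=\varepsilon_T^{1/2}T^{-1/4}$. The capped ridge weighting*
$$f_T(x)=\min\left\{\frac1x,\ \frac{1+\varepsilon_T}{x+t_T}\right\} \tag{8}$$
*is valid and satisfies $\Delta(h_T)\le\varepsilon_T$.*

For Tikhonov, the conditions in part 1 reduce to $\gamma T\to\infty$ and $\gamma^2T\to0$, which are the rate conditions of Carrasco and Nokho. By part 2, no sequence of ridge penalties or ridge mixtures is valid. A ridge version of (7) therefore needs restrictions beyond Assumption 1.

The two regularizations thus fail in different ways. Ridge is monotone but not valid, while Tikhonov is valid but has a concealment of 21% in every sample size. The weighting (8) is valid and nearly monotone. It lies between $1/(x+t_T)$ and $(1+\varepsilon_T)/(x+t_T)$. Hence, at a fixed penalty, adding assets can divide the resulting distance by at most $1+\varepsilon_T$, even when the sample menu is not regular.

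The conclusion extends to estimated linear SDFs. Let $\hat G$ collect the sample mean returns and their covariances with the factors, and suppose that each column satisfies Assumption 1. By polarization, any two valid sequences give the same matrix $\hat G'f_T(\hat\Sigma)\hat G$ up to $o_p(T^{-1/2})$. When its factor block has a nonsingular limit, the SDF parameters and minimized distances are smooth functions of this matrix. Their $\sqrt T$ limits are then the same under (8) as under Tikhonov.

## 6 Conclusion

A regularized HJ distance can fall when test assets are added. The measures that never do so are the nondecreasing functions of the ridge path. For a spectral regularization, the largest fall is determined by its distance from the ridge mixtures. Exact monotonicity is incompatible with the standard expansion of the estimator under Assumption 1, but capped ridge comes as close as that expansion permits.

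Our results are worst-case statements, and we have not measured the fall in any empirical data set. Formula (6) can be used for this purpose when the menu is regular. We also leave open regularizations that are not rotation invariant, such as thresholding, and the extension of Proposition 8 to filters chosen from the data.

## 7 Supplementary appendix

For $A\succeq0$ and a vector $e$, let $\nu_{A,e}$ be the measure on the eigenvalues of $A$ defined by $\int g\,d\nu_{A,e}=e'g(A)e$. For a regular menu $P$, let $\nu_P$ put mass $(\phi_j'\alpha)^2/\lambda_j$ at each $\lambda_j>0$. Then $\delta_h^2(P)=\int h\,d\nu_P$. The total mass of $\nu_P$ is $\delta^2(P)$, and its first moment is $\|\alpha\|^2$.

### 7.1 Proof of Lemma 1

A menu $(X'e,X'X)$ is regular because $X'$ and $X'X$ have the same range. Conversely, for a regular menu take $X=V^{1/2}$ and $e=X^\dagger\alpha$.

Let $X=\sum_{\lambda_j>0}\sqrt{\lambda_j}\,u_j\phi_j'$ be a singular value decomposition. Then $(\phi_j'\alpha)^2/\lambda_j=(u_j'e)^2$. Thus $\nu_P$ is the restriction of $\nu_{A,e}$ to $(0,\infty)$, which gives both formulas. Projecting $e$ on the range of $X$ leaves the menu unchanged and gives equality. ∎

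### 7.2 Proof of Proposition 1

The proof uses the following lemma.

**Lemma 2.** *Let $\nu$ and $\tilde\nu$ be finitely supported nonnegative measures on $[0,\infty)$ with the same mass. Suppose that*

$$\int\frac{x}{x+t}\,d\nu\le\int\frac{x}{x+t}\,d\tilde\nu\qquad\text{for all }t>0, \tag{9}$$

*and that $\int x\,d\nu<\int x\,d\tilde\nu$. Then there are $A\succeq0$ and vectors $v,e_1,e_2$ such that, with $B=A+vv'$ and $\nu_0=\min(\nu,\tilde\nu)$,*

$$\nu=\nu_0+\nu_{A,e_1}+\nu_{A,e_2},\qquad\tilde\nu=\nu_0+\nu_{B,e_1}+\nu_{B,e_2}.$$

**Proof of Lemma 2.** Consider the rational function

$$R(z)=\int\frac{d(\nu-\tilde\nu)(x)}{x-z}.$$

Since the masses are equal, (9) gives $R(z)\ge0$ for $z<0$. Also,

$$z^2R(z)\to\int x\,d(\tilde\nu-\nu)>0\qquad\text{as }|z|\to\infty.$$

Hence $R$ changes sign at an even number of real points, all of which lie in $[0,\infty)$. These points include all its poles, which are simple, and there is at least one pole. Label the points $a_1<b_1<\dots<a_n<b_n$, and set

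$$p_A(z)=\prod_i(a_i-z),\qquad p_B(z)=\prod_i(b_i-z).$$

The product $Rp_Ap_B$ is a polynomial of degree $2n-2$ that is nonnegative on $\mathbb R$. It therefore equals $q_1^2+q_2^2$ for real polynomials $q_1,q_2$ of degree at most $n-1$.

By partial fractions,

$$\frac{p_B(z)}{p_A(z)}=1+\sum_i\frac{c_i}{a_i-z},\qquad c_i=\frac{\prod_j(b_j-a_i)}{\prod_{j\ne i}(a_j-a_i)}.$$

The numerator and denominator of $c_i$ each have $i-1$ negative factors, so $c_i>0$. Let $A=\operatorname{diag}(a_i)$ and $v_i=\sqrt{c_i}$. Then $1+v'(A-z)^{-1}v=p_B/p_A$, so $\det(B-z)=p_B(z)$.

Every $v_i$ is nonzero. Another partial fraction expansion therefore gives vectors $e_j$ with $e_j'(A-z)^{-1}v=q_j/p_A$. The Sherman–Morrison formula yields

$$\sum_{j=1}^2e_j'\big[(A-z)^{-1}-(B-z)^{-1}\big]e_j=\frac{q_1^2+q_2^2}{p_Ap_B}=R(z).$$

Comparing residues, we obtain $\nu-\tilde\nu=\sum_j\nu_{A,e_j}-\sum_j\nu_{B,e_j}$. The two sums have disjoint supports, so they are the positive and negative parts of $\nu-\tilde\nu$. ∎

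**Proof of Proposition 1.** Sufficiency follows from (1). For necessity, let $F$ be monotone.

We first show that, on regular menus, $F(P)$ depends only on $\nu_P$. After an orthogonal transformation, $P$ consists of uncorrelated assets. For each atom $\lambda$ of $\nu_P$, one asset has variance $\lambda$ and error $(\lambda\nu_P\{\lambda\})^{1/2}$. All other assets have zero error. By Definition 1(ii) and (iii), they do not affect $F$.

Now let $P=(\alpha,V)$ and $Q=(\tilde\alpha,\tilde V)$ satisfy $D_P\le D_Q$. Multiplying by $t$ and letting $t\to\infty$ gives $\|\alpha\|\le\|\tilde\alpha\|$. If $\tilde\alpha=0$, then $\alpha=0$ and $F(P)=F(Q)$. Otherwise, for $0<\eta<1$, set

$$P_\eta=((1-\eta)\alpha,V+\eta I),\qquad Q_\eta=(\tilde\alpha,\tilde V+\eta I).$$

These menus are regular and $D_{P_\eta}\le D_{Q_\eta}$ on $[0,\infty)$. Let $\tilde\nu=\nu_{Q_\eta}$. Let $\nu$ be $\nu_{P_\eta}$ plus a mass $\delta^2(Q_\eta)-\delta^2(P_\eta)$ at zero. These measures satisfy the conditions of Lemma 2.

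Write $\nu_0=\nu_{A_0,e_0}$ with $A_0$ diagonal. Take $X=(A_0\oplus A\oplus A)^{1/2}$ and $e=(e_0,e_1,e_2)$. The menu $(X'e,X'X)$ has measure $\nu_{P_\eta}$. Appending the two columns $(0,v,0)$ and $(0,0,v)$ gives an extension with measure $\nu_{Q_\eta}$. Thus $F(P_\eta)\le F(Q_\eta)$. Letting $\eta\to0$ completes the proof. ∎

### 7.3 Proof of Proposition 2

Suppose that statement 4 holds. Then $c=g(0)\ge h(0)=0$. If $D_P\le D_Q$,

$$\delta_h^2(P)\le\int g\,d\nu_P=cD_P(0)+\int D_P\,d\pi\le\int g\,d\nu_Q\le\delta_k^2(Q)+\varepsilon\delta^2(Q).$$

This is statement 1. It implies statement 2 by (1), and statement 2 implies statement 3.

Now suppose that statement 3 holds. By Lemma 1 with $X=A^{1/2}$,

$$h(A)\preceq k(A+vv')+\varepsilon I\qquad\text{for all }A\succeq0\text{ and all }v. \tag{10}$$

When $A$ is nonsingular, $v$ is in the range of $X$, so the added asset is a portfolio of the old ones. For continuous filters, this case implies (10) by a limit. It remains to deduce statement 4 from (10).

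*Step 1: an inequality for measures.* Taking $v=0$ in dimension one gives $h\le k+\varepsilon$. Apply this inequality to $\nu_0$, and apply (10) to $e_1$ and $e_2$. For measures as in Lemma 2, we obtain

$$\int h\,d\nu\le\int(k+\varepsilon)\,d\tilde\nu. \tag{11}$$

The strict inequality between first moments can be dropped. Indeed, (9) implies the weak inequality. Adding a mass $\eta$ at 0 to $\nu$ and at 1 to $\tilde\nu$ makes it strict, and we then let $\eta\to0$.

*Step 2: finite sets.* For $t\in[0,\infty)$, let $\kappa_t(x)=(1+t)x/(x+t)$, and let $\kappa_\infty(x)=x$. For each $x\ge0$, this is a continuous function of $t$ on the compact interval $[0,\infty]$. Consider the functions

$$g=c+\int\kappa_t\,d\rho(t),$$

where $\rho$ is a finite nonnegative measure on $[0,\infty]$. We have $c=g(0)$, and the mass of $\rho$ is $g(1)-g(0)$.

Let $Z\subset[0,\infty)$ be a finite set containing 0 and 1. The restrictions of these functions to $Z$ form a convex cone. It is closed, because measures of bounded mass on $[0,\infty]$ form a weakly compact set.

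Suppose that this cone does not meet the nonempty compact box

$$\{u\in\mathbb R^Z:\ h\le u\le k+\varepsilon\}.$$

Strict separation gives $\sigma\in\mathbb R^Z$ such that $\sum_Z\sigma g\le0<\sum_Z\sigma u$ for all $g$ in the cone and all $u$ in the box. Taking $g=\pm1$ and $g=\kappa_t$ shows that $\nu=\sigma^+$ and $\tilde\nu=\sigma^-$ have equal mass and satisfy (9). Taking $u=h$ where $\sigma>0$ and $u=k+\varepsilon$ elsewhere contradicts (11). Hence some $g$ satisfies $h\le g\le k+\varepsilon$ on $Z$.

*Step 3: the half-line.* The pairs $(c,\rho)$ that satisfy these inequalities at 0 and 1 form a compact set. Each further point imposes a closed condition. By Step 2 and the finite intersection property, one pair satisfies them at every $x\ge0$.

The resulting $g$ is bounded. Letting $x\to\infty$ and using monotone convergence gives $\int(1+t)\,d\rho<\infty$. Thus $\rho$ has no mass at infinity, and $g\in\mathcal G$ with $d\pi=(1+t)\,d\rho$. ∎

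### 7.4 Proof of Proposition 3

We use a rank-one update. If $u$ is a unit vector and $x>u'Au$, then

$$v=\frac{xu-Au}{\sqrt{x-u'Au}}\qquad\text{satisfies}\qquad(A+vv')u=xu. \tag{12}$$

Take unit vectors $u,w\in\mathbb R^2$ with $(u'w)^2<x_1/x_2$, and let $A=x_2ww'$. By (12), there is $B=A+vv'$ with $Bu=x_1u$. Since $h\le1$,

$$h(B)\preceq I-(1-h(x_1))uu'.$$

By (10) with $k=h$ and $\varepsilon=\Delta$, the matrix

$$(1+\Delta)I-h(x_2)ww'-(1-h(x_1))uu'$$

is positive semidefinite. Its determinant is

$$(1+\Delta-h(x_2))(\Delta+h(x_1))-h(x_2)(1-h(x_1))(u'w)^2.$$

Letting $(u'w)^2\uparrow x_1/x_2$ proves (5).

For the table, we may take $s=1$. The ridge filter belongs to $\mathcal G$.

*Tikhonov.* Let $b=1+\sqrt2$ and $g(x)=\frac b2\cdot\frac{x}{1+x}$. Using $b^2=2b+1$, we find

$$g(x)-h(x)=\frac{\sqrt2-1}{2}\cdot\frac{x(x-b)^2}{(1+x)(1+x^2)},$$

$$(1+x)(1+x^2)-x(x-b)^2=(1-bx)^2.$$

Hence $0\le g-h\le(\sqrt2-1)/2$. For the lower bound, take $x_1=1/b$ and $x_2=b$. Then $h(x_2)=1-h(x_1)=(2+\sqrt2)/4$, and (5) gives

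$$\Delta\ge\frac{h(x_2)}b-h(x_1)=\frac{\sqrt2-1}2.$$

*Eigenvalue floor.* Take $g(x)=4x/(3x+1)$. On $[0,1]$, we have $g-h=3x(1-x)/(3x+1)$, which lies in $[0,1/3]$ because $(3x-1)^2\ge0$. On $[1,\infty)$, we have $1\le g\le4/3$. Conversely, (5) with $x_1=1/3$ and $x_2=1$ gives $\Delta(\Delta+1/3)\ge2/9$. Hence $\Delta=1/3$.

*Cut-off.* The function $g=1$ gives $\Delta\le1$. Letting $x_1\uparrow1$ and $x_2\downarrow1$ in (5) gives $\Delta\ge1$. ∎

### 7.5 Proof of Proposition 4

By rescaling the returns, take $s=1$. Both sides of (6) are zero if $\alpha=0$, so assume $\alpha\ne0$. Let $t_\xi=(1-\xi^2)/(2\xi)$. Since $1+x^2\ge1-\xi^2+2\xi x$,

$$\frac{x^2}{1+x^2}\ge1-\frac1{1-\xi^2+2\xi x}=\frac{x/(x+t_\xi)-\xi^2}{1-\xi^2}.$$

Integrate against $\nu_Q$, and use $D_Q\ge D_P$ and $\delta(Q)\le S$. This shows that the infimum in (6) is at least the supremum.

For the converse, represent $P$ as in Lemma 1 with $\|e\|=\delta(P)$. Append a zero row to $X$ and one coordinate to $e$, so that $A$ is singular and $\|e\|=S$. For $0\le\xi<1$, define

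$$z_\xi=\big((1-\xi^2)I+2\xi A\big)^{-1}e,\qquad\psi(\xi)=e'z_\xi.$$

The ratio in (6) equals $S^2-\psi(\xi)$. The derivative of $\psi$ is $-2z_\xi'(A-\xi I)z_\xi$, which equals $-2\|\alpha\|^2$ at zero.

We claim that there are $\xi\in(0,1]$ and $z$ with

$$\big((1-\xi^2)I+2\xi A\big)z=e,\qquad z'Az=\xi\|z\|^2,\qquad e'z=\psi(\xi), \tag{13}$$

where $\psi(1)$ denotes the left limit. If the derivative vanishes at some $\xi\in(0,1)$, take $z=z_\xi$. Otherwise $\psi$ is decreasing and hence bounded, so $e$ is orthogonal to the kernel of $A$. As $\xi\uparrow1$, $z_\xi$ then converges to $z=A^\dagger e/2$, and $z'Az\ge\|z\|^2$. Adding a suitable kernel vector to $z$ gives equality, and hence (13) with $\xi=1$.

Let $u=z/\|z\|$. By (13), $u'Au=\xi$ and $e'z=(1+\xi^2)\|z\|^2$. Therefore $(u'e)^2=(1+\xi^2)\psi(\xi)$. For $x>\xi$, add the asset $v$ given by (12). The resulting menu satisfies $\delta(Q)\le\|e\|=S$. With $B=A+vv'$,

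$$\delta_K^2(Q)=S^2-e'(I+B^2)^{-1}e\le S^2-\frac{(u'e)^2}{1+x^2}.$$

As $x\downarrow\xi$, the right side tends to $S^2-\psi(\xi)$, which is at most the supremum in (6). ∎

### 7.6 Proof of Proposition 5

Represent $U$ as in Lemma 1 with $\|e\|=\delta(U)$. Let $A_N$ be the average of $xx'$ over the first $N$ sampled columns $x$. Then $\delta_h^2(P_N)=e'h(A_N)e$. Choose $g\in\mathcal G$ with $h\le g\le h+\Delta(h)$.

The function $A\mapsto e'g(A)e$ is concave. For a ridge filter with $t>0$, this follows from $A(A+tI)^{-1}=I-t(A+tI)^{-1}$ and the convexity of the matrix inverse. Limits and mixtures preserve concavity.

The matrix $A_M$ is the average of the corresponding matrices for all subsets of $N$ draws, and each of these has the law of $A_N$. Hence

$$E\,e'h(A_N)e\le E\,e'g(A_N)e\le E\,e'g(A_M)e\le E\,e'h(A_M)e+\Delta(h)\|e\|^2.$$

For sharpness, let $P$ have columns $x_1,\dots,x_n$, and let $Q$ add the column $v$. Draw $\sqrt n\,x_i$ with probability $(1-\eta)/n$, and draw $v/\sqrt\eta$ with probability $\eta$. This universe has $\delta(U)=\delta(Q)$. Let $M\to\infty$, then $\eta\to0$, and then $N\to\infty$. By the law of large numbers and bounded convergence,

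$$E\,\delta_h^2(P_N)-E\,\delta_h^2(P_M)\to\delta_h^2(P)-\delta_h^2(Q).$$

Proposition 2 completes the proof. ∎

### 7.7 Proof of Proposition 6

Statement 3 implies statement 1 by Proposition 1. Statement 1 implies statement 2 because convex combinations of ridge distances are monotone regularized measures.

Suppose that statement 3 fails at $\theta_b$, and put

$$\psi_t(\theta)=D_{P_a(\theta)}(t)-D_{P_b(\theta_b)}(t).$$

Each $\psi_t$ is convex and coercive. The sets $\{\psi_t\le0\}$ are therefore compact convex subsets of $\mathbb R^{K_a}$, and their intersection is empty. By Helly's theorem, some $J\le K_a+1$ of them already have empty intersection. Thus $\max_{j\le J}\psi_{t_j}$ has a positive minimum $\eta$.

The convex set

$$\{u\in\mathbb R^J:\ \text{for some }\theta,\ u_j\ge\psi_{t_j}(\theta)\text{ for all }j\}$$

does not meet $\{u:\max_ju_j<\eta\}$. Separation gives a probability vector $\pi$ with $\sum_j\pi_j\psi_{t_j}(\theta)\ge\eta$ for all $\theta$. This combination of ridge distances strictly prefers $b$, so statement 2 fails. ∎

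### 7.8 Proof of Proposition 7

The sample pricing error of an SDF with sample mean one is $\hat\mu$ plus the sample covariance of the returns with the SDF. This covariance lies in the range of $\hat V$. All such pricing errors therefore have the same projection $\alpha_0\ne0$ on the kernel of $\hat V$.

Let $\alpha^*$ be the error of $y^*$. Choose $c$ with $c\|\alpha_0\|^2>\|\alpha^*\|^2$, and add the portfolio

$$w=\frac{c\alpha_0-\alpha^*}{\sqrt{c\|\alpha_0\|^2-\|\alpha^*\|^2}}.$$

With $J=[I,w]$, the enlarged covariance matrix is $\tilde V=J'\hat VJ$, and an error $\alpha$ becomes $J'\alpha$. Since $JJ'\alpha^*=c\alpha_0$, we have $\tilde VJ'\alpha^*=0$. This proves statement 1.

For any other SDF with sample mean one, $d=J'(\alpha-\alpha^*)$ lies in the range of $J'\hat V$, which is the range of $\tilde V$. Hence

$$(J'\alpha)'f(\tilde V)J'\alpha=f(0)\|J'\alpha^*\|^2+d'f(\tilde V)d.$$

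This is minimized at $d=0$. ∎

### 7.9 Proof of Proposition 8

Let $\zeta=\hat\alpha-\hat\Sigma w$ and $H=h_T(\hat\Sigma)$. Since $\alpha=\Sigma w$, Assumption 1 gives $\|\zeta\|=O_p(T^{-1/2})$. Substituting $\hat\alpha=\hat\Sigma w+\zeta$ shows that the remainder in (7) is

$$R_T=\zeta'f_T(\hat\Sigma)\zeta-2w'(I-H)\zeta-w'\hat\Sigma(I-H)w. \tag{14}$$

**Part 1.** The first term of (14) is at most $\|\zeta\|^2\sup f_T=o_p(T^{-1/2})$.

Choose $M$ such that $\|\hat\Sigma\|\le M$ with probability tending to one, and let $\beta_T=\sup_{x\le M}x^3(1-h_T(x))$. Write $w=\hat\Sigma\varphi+\omega$, where $\|\omega\|=O_p(T^{-1/2})$. On the event $\|\hat\Sigma\|\le M$,

$$0\le w'\hat\Sigma(I-H)w\le2\beta_T\|\varphi\|^2+2M\|\omega\|^2=o_p(T^{-1/2}).$$

Since $0\le h_T\le1$, we also have $x(1-h_T(x))\le\beta_T^{1/3}$ on $[0,M]$. Therefore

$$\|(I-H)w\|\le\beta_T^{1/3}\|\varphi\|+\|\omega\|=o_p(1),$$

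and the middle term of (14) is $o_p(T^{-1/2})$.

**Part 2.** Suppose that (7) holds in the Gaussian case and that $\sqrt T\Delta(h_T)\le L$ along a subsequence, where $L>0$. We work along this subsequence and take $y=1$.

*Step 1: the filter must be close to one at a large eigenvalue.* Consider one asset with i.i.d. $\mathcal N(1,1/2)$ returns. Then

$$R_T=\frac{\zeta^2}{\hat\Sigma}-\big(1-h_T(\hat\Sigma)\big)\frac{\hat\alpha^2}{\hat\Sigma}.$$

Hence $1-h_T(\hat\Sigma)=o_p(T^{-1/2})$. There are therefore nonrandom points $x_T\to1/2$ with $1-h_T(x_T)=o(T^{-1/2})$.

*Step 2: it cannot then remove small eigenvalues.* By (10) in dimension one, $h_T(x)\ge h_T(x_T)-\Delta(h_T)$ for $x\ge x_T$. Thus

$$\sup_{x\ge x_T}\big(1-h_T(x)\big)\le(L+o(1))T^{-1/2}. \tag{15}$$

Let $n=\lceil\sqrt T\rceil$. For $1/(2n)\le x<x_T$, apply (5) at $(x,x_T)$ and multiply by $\sqrt T$. Since $\sqrt T/(2nx_T)\to1$, we obtain, uniformly in $x$,

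$$(h_T(x)+o(1))(L+o(1))\ge(1-o(1))(1-h_T(x)).$$

Together with (15), this gives

$$\inf_{x\ge1/(2n)}h_T(x)\ge\frac1{L+1}-o(1). \tag{16}$$

*Step 3: the retained noise is too large.* Consider $n+1$ assets with i.i.d. Gaussian returns, covariance matrix $\Sigma=\operatorname{diag}(1,1/n,\dots,1/n)$ and mean $\alpha=(\eta,0,\dots,0)'$, where $\eta>0$ is fixed. Assumption 1 holds with $\operatorname{tr}\Sigma=2$ and $\varphi=w=\alpha$, and we have $\delta=\eta$.

Because $n/T\to0$, the standard bound for Gaussian sample covariance matrices gives $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability tending to one. The sample mean is independent of $\hat\Sigma$. Given $\hat\Sigma$, the variable $T\zeta'\Sigma^{-1}\zeta$ is therefore noncentral chi-square with $n+1$ degrees of freedom, so it exceeds $n/2$ with probability tending to one. On these events, (16) gives

$$\sqrt T\,\zeta'f_T(\hat\Sigma)\zeta\ge\left(\frac1{L+1}-o(1)\right)\sqrt T\,\zeta'\hat\Sigma^{-1}\zeta\ge\frac1{4(L+1)}-o(1).$$

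The largest eigenvalue of $\hat\Sigma$ tends to one and the others tend to zero in probability. Since $(\hat\Sigma-I)w=(\hat\Sigma-\Sigma)w$, the component of $w$ orthogonal to the leading sample eigenvector has norm $O_p(T^{-1/2})$. By (15),

$$\|(I-H)w\|=O_p(T^{-1/2}),\qquad\sqrt T\,w'\hat\Sigma(I-H)w\le\eta^2L+o_p(1).$$

Substituting in (14) gives

$$\sqrt TR_T\ge\frac1{4(L+1)}-\eta^2L-o_p(1).$$

For small $\eta$, the constant on the right is positive. This contradicts (7).

**Part 3.** The filter of (8) is $h_T=\min(1,g_T)$, where $g_T(x)=(1+\varepsilon_T)x/(x+t_T)$ belongs to $\mathcal G$. Since $0\le g_T-h_T\le\varepsilon_T$, Proposition 2 gives $\Delta(h_T)\le\varepsilon_T$.

Let $L_T=\sqrt T\varepsilon_T$, so that $t_T=\sqrt{L_T/T}$. Then

$$\sup_xf_T(x)\le\frac2{t_T}=\frac{2\sqrt T}{\sqrt{L_T}},$$

$$x^3\big(1-h_T(x)\big)=\frac{x^3(t_T-\varepsilon_Tx)_+}{x+t_T}\le\frac{t_T^3}{\varepsilon_T^2}=\frac1{\sqrt{TL_T}}.$$

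Since $L_T\to\infty$, part 1 applies. ∎
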